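\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\title{Expand First, Share Later:\\ A Short Proof for Private Counterfactual Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An applicant rejected by a classifier may want to find the nearest accepted sample without disclosing their own features. Meel, Nomeir, Dissanayake, Dutta and Ulukus proved that two non-colluding servers make this possible with perfect user privacy. For $M$ samples in $\{0,\ldots,R\}^d$, their scheme exchanges $2(d+M)$ symbols of a prime field of size $q>R^2d$, and it decodes by polynomial interpolation. First, we prove this theorem by splitting the user's vector into two random summands and adding the two answers. No polynomial, matrix inverse or field is needed, so any integer $q>R^2d$ works. Second, we show that the same argument gives the variants with reduced database leakage, immutable features and private weights. Two servers suffice for all of them, including those that previously used three or four.
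\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant which change to their features would lead to acceptance \cite{wachter}. One such explanation is the closest sample that the institution has already accepted. Asking for it directly, however, hands the applicant's data to the institution. Private counterfactual retrieval (PCR) \cite{pcr,main} is the problem of finding the index of this sample while each server learns nothing about the applicant. Its main theorem \cite[Theorem~2]{main} gives an exact solution with two servers and communication cost $2(d+M)$. In this paper, we simplify the proof of that theorem and of the results built on it.

\paragraph{Related Works:}
The only earlier proof that we know is that of Meel et al.\ \cite{main}, which first appeared in \cite{pcr}. The user encodes their vector $x$ into Shamir shares \cite{shamir}, and the servers evaluate the squared distance on these shares. The answers are values of a quadratic polynomial. The user removes its leading term, and then inverts a Vandermonde matrix to separate the distance from the interference. With immutable features \cite{ipcr} or private weights, several shared quantities are multiplied. Each variant then needs its own expansion and one or two more servers. Approximate private nearest neighbor search is studied, under different requirements, in \cite{servan,vithana}.

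The tools we use are classical. Du and Atallah \cite{du} reduce a squared distance to a scalar product for private database matching. Splitting a query into two random summands is the basic two-server private information retrieval (PIR) scheme of Chor et al.\ \cite{chor}. Protecting the database with randomness shared by the servers, and disclosing a value only when a condition holds, are due to Gertner et al.\ \cite{gikm}. We use the latter in the algebraic form of Aiello et al.\ \cite{air}. Linear answers also occur in \cite[Appendix~A.1]{main}, where the dot product is treated as a separate metric. The ideas of revealing differences, masking distances, and heavily weighting immutable features come from \cite{pcr,ipcr,main}.

\paragraph{Our Contributions:}
Our observation is that the servers never need to multiply two shared quantities. The user knows every private input, and can form all such products before sharing anything.
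\begin{itemize}
\item We prove the main theorem directly, in a few lines and for every integer modulus $q>R^2d$ (Theorem~\ref{thm:main}). The proof relies on no other result.
\item We restate this proof for an arbitrary affine map and determine its exact database leakage (Lemma~\ref{lem:affine}).
\item We obtain the remaining schemes promised by \cite[Theorems~3--8]{main} by choosing the affine map (Theorems~\ref{thm:less}--\ref{thm:weights}). Each uses one round and two servers, and those with immutable features or weights communicate strictly less than before.
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:base} contains the whole proof of the main theorem. The rest of Section~\ref{sec:pcr} concerns leakage. Sections~\ref{sec:ipcr} and~\ref{sec:act} treat immutable features and weights.

\paragraph{Notations:}
We write $[n]=\{1,\ldots,n\}$, $[m:n]=\{m,\ldots,n\}$, and $\Zq$ for the integers modulo $q$. The entrywise product of two vectors is $a\circ b$, and $\mathbf{1}$ is the all-ones vector. Entropy and mutual information are denoted by $H$ and $I$.

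\section{Problem Formulation}\label{sec:model}
We use the model of \cite{main}. Each of $N$ non-colluding servers holds the accepted samples $\D=(y_1,\ldots,y_M)$, where $y_i\in[0:R]^d$. The user holds a rejected sample $x\in[0:R]^d$, so $x\neq y_i$ for all $i$. The squared distances satisfy
\begin{align}\label{eq:range}
d_i=\|y_i-x\|^2\in[1:R^2d],\qquad i\in[M].
\end{align}
Let $\xi$ denote all private inputs of the user. The joint distribution of $(\xi,\D)$ is arbitrary.

\paragraph{PCR setting:} Here $\xi=x$, and the user wants $\theta^*=\arg\min_{i\in[M]}d_i$. Ties are broken by a fixed rule.

\paragraph{I-PCR setting:} Here $\xi=(x,\I)$, where $\I\subseteq[d]$ is the set of immutable features. Let $\Theta$ be the set of indices $i$ for which $y_i$ agrees with $x$ on $\I$. The user wants $\theta^*=\arg\min_{i\in\Theta}d_i$, or to learn that $\Theta$ is empty.

\medskip
In either setting, server $n$ receives a query $Q_n$. Its answer $A_n$ is a function of $Q_n$, $\D$ and randomness that the servers share and the user does not see. A scheme must satisfy
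\begin{align}
&\text{[Decodability]} && H(\theta^*\mid Q_{[N]},A_{[N]},\xi)=0,\label{eq:dec}\\
&\text{[User Privacy]} && I(\xi,\theta^*;Q_n,A_n\mid\D)=0,\qquad n\in[N].\label{eq:priv}
\end{align}
Its \emph{communication cost} is the total number of $q$-ary symbols in the queries and answers. Its \emph{database leakage} is $I(\D;Q_{[N]},A_{[N]}\mid\xi)$.

Table~\ref{tab} compares our results with those of \cite{main}. Since additional servers or phases may be left idle, each row implies the corresponding existence statement there.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & $N$ in \cite{main} & Cost in \cite{main} & Cost here & $q$ must exceed\\
\hline
Baseline PCR & 2 & $2d+2M$ & $2d+2M$ & $R^2d$\\
Diff-PCR & 2 & $2d+2M-2$ & $2d+2M-2$ & $2R^2d$\\
Mask-PCR & 2 & $2d+2M$ & $2d+2M$ & $R^2d$\\
\hline
Two-Phase I-PCR & 3 & $9d+9M$ & $6d+4M+2$ & $R^2d$\\
Single-Phase I-PCR & 3 & $6d+3M$ & $4d+2M$ & $F(L-1)R^2+R^2d$\\
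\hline
Baseline PCR+ & 3 & $6d+3M$ & $4d+2M$ & $R^2L_1d$\\
Diff-PCR+ & 3 & $6d+3M-3$ & $4d+2M-2$ & $2R^2L_1d$\\
Mask-PCR+ & 3 & $6d+3M$ & $4d+2M$ & $R^2L_1d$\\
\hline
Two-Phase I-PCR+ & 4 & $14d+11M$ & $8d+4M+2$ & $R^2L_1d$\\
Single-Phase I-PCR+ & 3 & $6d+3M$ & $4d+2M$ & $F(L-1)R^2+R^2L_1d$\\
\hline
\end{tabular}
\caption{The scheme names and the bounds on $q$ are those of \cite{main}. All our schemes have $N=2$ and one round, and only the two ``Two-Phase'' rows need $q$ to be prime. The parameters $F$, $L$ and $L_1$ are defined in Sections~\ref{sec:ipcr} and~\ref{sec:act}.}
\label{tab}
\end{table}

\section{PCR Schemes}\label{sec:pcr}

\subsection{Baseline PCR}\label{sec:base}
For prime $q$, the following is the main theorem of Meel et al.\ \cite[Theorem~2]{main}.

\begin{theorem}\label{thm:main}
For every integer $q>R^2d$, the user can find $\theta^*$ exactly and with perfect privacy by exchanging $2(d+M)$ symbols of $\Zq$ with $N=2$ servers.
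\end{theorem}

\begin{proof}
The user draws a uniform $Z\in\Zq^d$, and the servers share an independent uniform $Z'\in\Zq^M$. The queries and the answers for $i\in[M]$ are
\begin{align}
Q_1&=Z, & A_1(i)&=\|y_i\|^2-2y_i^TQ_1+Z'(i),\\
Q_2&=x-Z, & A_2(i)&=-2y_i^TQ_2-Z'(i),
\end{align}
which makes $2(d+M)$ symbols. Since $Q_1+Q_2=x$,
\begin{align}
A_1(i)+A_2(i)+\|x\|^2\equiv\|y_i-x\|^2=d_i \pmod q.
\end{align}
As $0\le d_i\le R^2d<q$, the user learns every $d_i$, and hence $\theta^*$. Each $Q_n$ is uniform for every value of $(x,\D,Z')$, so $(Q_n,Z')$ is independent of $(x,\D)$. Given $\D$, this pair determines $A_n$, and $x$ determines $\theta^*$. Thus \eqref{eq:priv} holds.
\end{proof}

\paragraph{Computation Complexity:} The user performs $O(d+M)$ operations and each server performs $O(Md)$, as in \cite{main}.

\begin{remark}
One addition replaces the choice of evaluation points, the expansion into interference terms, the removal of the leading coefficient, and the Vandermonde inversion. Nothing is divided, so $q$ may be a power of two. The proof also covers $R=d=1$ with $q=2$, where the two distinct non-zero evaluation points used in \cite{main} do not exist.
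\end{remark}

\subsection{Database Leakage}
Theorem~\ref{thm:main} remains true with $Z'=0$. The purpose of $Z'$ is to hide everything except the sum of the answers. We prove this for a general affine map, which is all that the later schemes require.

\begin{lemma}\label{lem:affine}
Let $u\in\Zq^k$ be a function of $\xi$. Let $\bm{B}\in\Zq^{m\times k}$ and $c\in\Zq^m$ be functions of $\D$ and of shared randomness $S$ that is independent of $(\xi,\D)$. Then two servers can deliver $T=\bm{B}u+c$ in one round, with perfect user privacy, cost $2(k+m)$, and leakage exactly $I(\D;T\mid\xi)$.
\end{lemma}

\begin{proof}
With fresh uniform $Z\in\Zq^k$ at the user and $Z'\in\Zq^m$ at the servers, take
\begin{align}
Q_1=Z,\quad Q_2=u-Z,\quad A_1=\bm{B}Q_1+c+Z',\quad A_2=\bm{B}Q_2-Z'.
\end{align}
Then $A_1+A_2=T$. Privacy follows as before, because $(Q_n,Z',S)$ is independent of $(\xi,\D)$. Given $\xi$, the transcript and $(T,Z,A_2)$ determine each other. Given $(\xi,\D,S)$, which fixes $T$, the pair $(Z,A_2)$ is uniform. This pair is therefore independent of $(\xi,\D,T)$ and adds nothing to the leakage.
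\end{proof}

Put $\delta=(d_1,\ldots,d_M)$. The scheme of Theorem~\ref{thm:main} is the case $u=x$ and $T=\delta-\|x\|^2\mathbf{1}$. Its leakage is $H(\delta\mid x)$, which equals that of the baseline scheme in \cite{main}.

From now on, we allow $T$ to contain an additive term that depends only on $\xi$, such as $\|x\|^2\mathbf{1}$. The user adds this term locally, which changes neither the cost nor the leakage.

\subsection{Diff-PCR and Mask-PCR}
Shifting all distances by the same amount does not move the minimizer. Two choices of the shift give \cite[Theorems~3 and~4]{main}.

\begin{theorem}\label{thm:less}
There are two-server PCR schemes with
\begin{enumerate}
\item cost $2(d+M-1)$, for every integer $q>2R^2d$;
\item cost $2(d+M)$, for every integer $q>R^2d$,
\end{enumerate}
whose leakage is at most $H(\delta\mid x)$. It is strictly smaller whenever, for some value of $x$, two vectors $v$ and $v+\mathbf{1}$ both occur as $\delta$ with positive probability.
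\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:affine} with $u=x$. For the first scheme, deliver $T_i=d_i-d_M$ for $i\in[M-1]$, and set $T_M=0$. For the second, the servers share one uniform $\mu\in[0:q-R^2d]$ and deliver $T_i=d_i+\mu$ for $i\in[M]$. By \eqref{eq:range}, these integers lie in $[-R^2d:R^2d]$ and $[1:q]$, respectively. Their residues therefore determine them, and $\theta^*=\arg\min_iT_i$.

In both cases, $T$ is a function of $\delta$ and independent randomness, so
\begin{align}
I(\D;T\mid x)=I(\delta;T\mid x)=H(\delta\mid x)-H(\delta\mid T,x).
\end{align}
The vectors $v$ and $v+\mathbf{1}$ produce the same $T$, with $\mu=1$ and $\mu=0$, respectively, in the second scheme. If both occur, the last entropy is positive.
\end{proof}

The comparisons proved in \cite{main} are the non-strict ones. Strictness needs some hypothesis, since a deterministic database has zero leakage under every scheme.

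\begin{remark}
The Mask-PCR scheme of \cite{main} masks each distance separately and restricts the admissible $x$. Lemma~\ref{lem:affine} can deliver those masked values too, but they may wrap around. For instance, take $d=1$, $R=2$, $q=5$ and the single rejected sample $x=0$. The databases $(1,2)$ and $(2,1)$ allow the masks $(0,2)$ and $(2,0)$, and both then yield $(1,1)$ modulo $5$. Our common shift is correct for every rejected $x$. We compare its leakage only with the baseline, as the theorem requires, and not with that of separate masks.
\end{remark}

\section{I-PCR Schemes}\label{sec:ipcr}
For a private weight vector $h$, expanding the weighted distance gives
\begin{align}\label{eq:weighted}
d_i^h:=\sum_{j=1}^d h_j(y_{i,j}-x_j)^2=(y_i\circ y_i)^Th-2y_i^T(h\circ x)+h^T(x\circ x).
\end{align}
This expression is cubic in $(h,x)$. However, it is linear in $(h,\,h\circ x,\,h^T(x\circ x))$, a vector that the user can compute alone. This is why a third server is unnecessary.

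\subsection{Two-Phase I-PCR in One Round}
The two phases in \cite[Theorem~5]{main} reveal $W=(\Theta,(d_i)_{i\in\Theta})$ to the user. We reveal the same information in a single round.

\begin{theorem}\label{thm:two}
For every prime $q>R^2d$, there is a two-server I-PCR scheme with cost $6d+4M+2$ and leakage $H(W\mid\xi)$.
\end{theorem}

\begin{proof}
Let $h$ be the indicator vector of $\I$. Since $0\le d_i^h\le R^2d<q$, we have $d_i^h=0$ in $\Zq$ exactly when $i\in\Theta$. The servers share independent uniform $\rho_i\in\Zq\setminus\{0\}$ and $\sigma_i\in\Zq$. They deliver the pairs
\begin{align}\label{eq:cds}
T_i=\big(\rho_i d_i^h,\ d_i+\sigma_i d_i^h\big),\qquad i\in[M].
\end{align}
By \eqref{eq:weighted}, Lemma~\ref{lem:affine} applies with $u=(x,\,h,\,h\circ x,\,h^T(x\circ x))$, $k=3d+1$ and $m=2M$.

Fix $(\xi,\D)$. For $i\in\Theta$, we have $T_i=(0,d_i)$. As $q$ is prime, the other pairs are independent and uniform on $(\Zq\setminus\{0\})\times\Zq$. Thus $T$ determines $W$, and hence $\theta^*$, while the distribution of $T$ depends on $(\xi,\D)$ only through $W$. It follows that $I(\D;T\mid\xi)=I(W;T\mid\xi)=H(W\mid\xi)$.
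\end{proof}

\subsection{Single-Phase I-PCR}
As in \cite[Theorem~6]{main}, let $F$ be a public upper bound on $|\I|$, and let $L>R^2d$ be a public integer.

\begin{theorem}\label{thm:single}
For every integer $q>F(L-1)R^2+R^2d$, there is a two-server I-PCR scheme with cost $4d+2M$.
\end{theorem}

\begin{proof}
Let $h_j=L$ for $j\in\I$, and $h_j=1$ otherwise. By \eqref{eq:weighted}, Lemma~\ref{lem:affine} with $u=(h,h\circ x)$ delivers all $d_i^h$ modulo $q$ at cost $2(2d+M)$. The residues determine the integers, since $0\le d_i^h\le F(L-1)R^2+R^2d<q$. For $i\in\Theta$ we have $d_i^h=d_i<L$, and otherwise $d_i^h\ge L$. Hence the user finds $\Theta$ and $\theta^*$.
\end{proof}

The leakage is $H(d_1^h,\ldots,d_M^h\mid\xi)$. The user in \cite{main} decodes the same values, so removing a server does not increase the leakage.

\section{Incorporating User-Actionability}\label{sec:act}
Now $\xi$ also contains weights $w\in[L_1]^d$, and the user minimizes $d_i^w$ in place of $d_i$. These problems are called PCR+ and I-PCR+ in \cite[Theorems~7 and~8]{main}. In I-PCR+, the weights on $\I$ are irrelevant and may be set to $1$.

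\begin{theorem}\label{thm:weights}
Two servers achieve the costs in the last five rows of Table~\ref{tab}, with exact retrieval and perfect privacy of $\xi$. In the last row, $L>R^2L_1d$.
\end{theorem}

\begin{proof}
By \eqref{eq:weighted}, $d_i^w$ is linear in $(w,w\circ x)$ up to a term known to the user, and $d_i^w\in[1:R^2L_1d]$. In the applications of Lemma~\ref{lem:affine} that give Theorems~\ref{thm:main}--\ref{thm:two}, replace the block $x$ of $u$ by $(w,w\circ x)$, the distance $d_i$ by $d_i^w$, and the bound $R^2d$ by $R^2L_1d$. The proofs, including the leakage statements, are otherwise unchanged, and each cost grows by $2d$. This gives the first four of these rows.

For the last row, follow the proof of Theorem~\ref{thm:single} with $h_j=w_j$ for $j\notin\I$. Then $0\le d_i^h\le F(L-1)R^2+R^2L_1d<q$. Moreover, $d_i^h=d_i^w<L$ for $i\in\Theta$, and $d_i^h\ge L$ otherwise.
\end{proof}

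\section{Conclusion}
When the squared distance is expanded before the query is shared, PCR becomes the evaluation of an affine map on two random summands. This proves the main theorem of \cite{main} without interpolation and over any sufficiently large modulus. Reduced leakage, immutable features and weights change only the affine map, so two servers and one round suffice throughout.

\begin{thebibliography}{99}
\bibitem{wachter} S.~Wachter, B.~Mittelstadt, and C.~Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. \emph{Harvard Journal of Law \& Technology}, 31(2):841--887, 2018.

\bibitem{pcr} M.~Nomeir, P.~Dissanayake, S.~Meel, S.~Dutta, and S.~Ulukus. Private counterfactual retrieval. arXiv:2410.13812, 2024.

\bibitem{main} S.~Meel, M.~Nomeir, P.~Dissanayake, S.~Dutta, and S.~Ulukus. What if, but privately: Private counterfactual retrieval. arXiv:2508.03681, 2025.

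\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11):612--613, 1979.

\bibitem{ipcr} S.~Meel, P.~Dissanayake, M.~Nomeir, S.~Dutta, and S.~Ulukus. Private counterfactual retrieval with immutable features. arXiv:2411.10429, 2024.

\bibitem{servan} S.~Servan-Schreiber, S.~Langowski, and S.~Devadas. Private approximate nearest neighbor search with sublinear communication. In \emph{IEEE Symposium on Security and Privacy}, 2022.

\bibitem{vithana} S.~Vithana, M.~Cardone, and F.~P.~Calmon. Private approximate nearest neighbor search for vector database querying. In \emph{IEEE ISIT}, 2024.

\bibitem{du} W.~Du and M.~J.~Atallah. Protocols for secure remote database access with approximate matching. CERIAS Tech Report 2000-15, Purdue University, 2000.

\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6):965--981, 1998.

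\bibitem{gikm} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences}, 60(3):592--629, 2000.

\bibitem{air} W.~Aiello, Y.~Ishai, and O.~Reingold. Priced oblivious transfer: How to sell digital goods. In \emph{EUROCRYPT}, 2001.
\end{thebibliography}

\end{document}
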